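# A short convergence proof for a hybrid conjugate gradient algorithm for monotone nonlinear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the global convergence theorem of Ma and Wang for their hybrid PRP-HS-LS-type conjugate gradient projection algorithm. As in their theorem, the mapping is continuous and monotone on $\mathbb{R}^n$, the constraint set is closed and convex, and a solution exists. The proof has three features: (i) one substitution yields a single inequality containing both the sufficient descent and trust region properties; (ii) one estimate shows that the line search terminates and leads directly to convergence of the whole residual sequence to zero along every infinite run, without subsequences or an argument by contradiction; (iii) the truncation parameter $\hat t$ may be any positive number, whereas the original descent estimate needs $\hat t<1$.

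**Keywords:** constrained nonlinear systems of equations; monotone mapping; conjugate gradient method; projection method; global convergence

**Mathematics Subject Classification:** 65K05, 90C56

## 1. Introduction

### 1.1. Background overview

Several computational problems, sparse signal recovery among them [1], can be written as a constrained system
$$
h(x)=0,\qquad x\in H. \tag{1.1}
$$
Here $H\subseteq\mathbb{R}^n$ is non-empty, closed and convex, and $h:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and monotone. All norms below are Euclidean.

Many methods for (1.1) use the hyperplane projection technique of Solodov and Svaiter [2], which Wang et al. [3] extended to convex constraints. Ma and Wang [4] combined this technique with a hybrid conjugate gradient (CG) direction and called the resulting method Algorithm MPHL. Their main result [4, Theorem 1] states that, if (1.1) has a solution, then $\|h(x_k)\|\to0$ along every infinite sequence generated by the algorithm. Lipschitz continuity is not assumed.

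Convergence proofs for CG projection methods commonly take one of two forms. The first bounds the step size from below by means of a Lipschitz constant (see, e.g., [5, Lemma 7]), and is unavailable here. The second supposes that the residuals stay away from zero and deduces that the step sizes vanish. It then extracts convergent subsequences of iterates and directions, and obtains a contradiction by passing to the limit in a failed line search test. This gives $\liminf\|h(x_k)\|=0$, and the full limit takes a further step. For example, this is the scheme of Ma and Wang [4] and of Hamiss et al. [5, Theorem 1]. Jin et al. [6, Theorem 4.1] carried it out, including the further step, for a general class of directions. Unified treatments of projection methods were also given by Ou and Li [7] and by Gonçalves and Menezes [8].

For a different algorithm, projective splitting, Johnstone and Eckstein [9] used uniform continuity on a ball to bound backtracking step sizes from below whenever the residual exceeds a given level. We borrow that idea and apply it to the *length* of the trial step. No bound on the residuals, directions or trial points then has to be established first, and termination of the line search needs no separate proof. The theorem follows by counting the iterations with a large residual.

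The proof uses two external facts: projection onto a closed convex set is non-expansive, and a continuous mapping on a compact set is uniformly continuous. No lemma of [4] is assumed.

### 1.2. Formulation of search direction

The direction in [4] builds on the three-term directions of Li [10, 11] and is close to the hybrid direction of Yin et al. [12]. Write $h_k=h(x_k)$, $y_{k-1}=h_k-h_{k-1}$ and $s_{k-1}=x_k-x_{k-1}$. Given $\mu>0$ and $\hat t>0$, put
$$
\delta_k=\mu\|d_{k-1}\|\|y_{k-1}\|+\max\left\{\|h_{k-1}\|^2,\ d_{k-1}^{\mathrm T}y_{k-1},\ -h_{k-1}^{\mathrm T}d_{k-1}\right\}, \tag{1.2}
$$
$$
t_k=\min\left\{\hat t,\ \max\left\{0,\ 1-\frac{y_{k-1}^{\mathrm T}s_{k-1}}{\|y_{k-1}\|^2}\right\}\right\}. \tag{1.3}
$$
Then $d_0=-h_0$ and, for $k\ge1$,
$$
d_k=-h_k+\left(\frac{h_k^{\mathrm T}y_{k-1}}{\delta_k}-\frac{\|y_{k-1}\|^2\,h_k^{\mathrm T}d_{k-1}}{\delta_k^2}\right)d_{k-1}+t_k\frac{h_k^{\mathrm T}d_{k-1}}{\delta_k}\,y_{k-1}. \tag{1.4}
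$$
If $y_{k-1}=0$, the value of $t_k$ does not affect $d_k$, and we take $t_k=0$. The algorithm reaches iteration $k$ only if $h_{k-1}\ne0$, so $\delta_k>0$.

The descent constant obtained in [4] is $1-(1+\hat t)^2/4$. It is positive only for $\hat t<1$, the range stated there when $t_k$ is introduced. However, the input of the algorithm requires only $\hat t>0$, and the experiments in [4] use $\hat t=10^3$. The proof below covers every $\hat t>0$.

## 2. Description of the algorithm

This section recalls the line search, the projection and the complete procedure from [4].

First, the step size $\alpha_k$ is the first number $\alpha$ in the list $\beta,\beta\rho,\beta\rho^2,\dots$ that satisfies
$$
-h(x_k+\alpha d_k)^{\mathrm T}d_k\ \ge\ \sigma\alpha\,\|h(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.1}
$$
We call $\alpha\|d_k\|$ the *length* of a trial, and write $\ell_k=\alpha_k\|d_k\|$ for the accepted length.

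Second, $P_H[x]$ denotes the point of $H$ nearest to $x$. Non-expansiveness gives $\|P_H[x]-x'\|\le\|x-x'\|$ for all $x\in\mathbb{R}^n$ and $x'\in H$.

Finally, the procedure is as follows.

**Algorithm MPHL**

*Input:* $x_0\in\mathbb{R}^n$; $\beta,\sigma,\hat t,\mu>0$; $\rho\in(0,1)$; $\gamma\in(0,2)$; $\epsilon\ge0$. Set $k=0$.

1. If $\|h_k\|\le\epsilon$, return $x_k$.
2. Compute $d_k$ as in Section 1.2 and $\alpha_k$ by (2.1). Set $z_k=x_k+\alpha_kd_k$.
3. If $z_k\in H$ and $\|h(z_k)\|<\epsilon$, return $z_k$.
4. Set
$$
x_{k+1}=P_H\left[x_k-\gamma\,\frac{h(z_k)^{\mathrm T}(x_k-z_k)}{\|h(z_k)\|^2}\,h(z_k)\right], \tag{2.2}
$$
increase $k$ by one, and go to Step 1.

We admit $\epsilon=0$ as well as the positive tolerances of [4]. The update (2.2) is defined only when $h(z_k)\neq0$, so this condition holds whenever $x_{k+1}$ is generated. Remark 2 treats the exceptional case.

## 3. Analysis of algorithmic properties

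Throughout this section, $h$ is continuous, $H$ is non-empty, closed and convex, and the two assumptions of [4] are in force:

**(S1)** Problem (1.1) has a solution.

**(S2)** $(h(x)-h(x'))^{\mathrm T}(x-x')\ge0$ for all $x,x'\in\mathbb{R}^n$.

### 3.1. Properties of search direction

The first lemma expresses sufficient descent and the trust region property in one inequality.

**Lemma 1.** *Let $c=\frac34(1+2/\mu)^{-2}\in(0,1)$. Every direction generated by Algorithm MPHL satisfies*
$$
-h_k^{\mathrm T}d_k\ \ge\ c\,\max\{\|h_k\|,\|d_k\|\}^2. \tag{3.1}
$$
*In particular, $-h_k^{\mathrm T}d_k\ge c\|h_k\|\|d_k\|$ and $\|d_k\|\ge c\|h_k\|$.*

*Proof.* The case $k=0$ holds because $d_0=-h_0$. For $k\ge1$, abbreviate $d=d_{k-1}$, $y=y_{k-1}$, $\delta=\delta_k$ and $t=t_k$. By (S2), $y^{\mathrm T}s_{k-1}\ge0$, so (1.3) gives $0\le t\le1$. Put
$$
\lambda=\frac{h_k^{\mathrm T}d}{\delta},\qquad w=\lambda y,\qquad v=h_k-w .
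$$
The coefficient of $d$ in (1.4) equals $v^{\mathrm T}y/\delta$. Hence
$$
h_k=v+w,\qquad d_k=-v-(1-t)w+\frac{v^{\mathrm T}y}{\delta}\,d. \tag{3.2}
$$
Since $4h_k^{\mathrm T}w=\|h_k+w\|^2-\|v\|^2\ge-\|v\|^2$, we obtain
$$
-h_k^{\mathrm T}d_k=h_k^{\mathrm T}v+(1-t)h_k^{\mathrm T}w-w^{\mathrm T}v=\|v\|^2+(1-t)h_k^{\mathrm T}w\ \ge\ \tfrac34\|v\|^2. \tag{3.3}
$$

By (1.2), both $\delta$ and $\delta-y^{\mathrm T}d$ are at least $\mu\|d\|\|y\|$. The first bound shows that the last term in (3.2) has norm at most $\|v\|/\mu$. The second gives
$$
\|v\|\|d\|\ \ge\ |v^{\mathrm T}d|=|\lambda|\,(\delta-y^{\mathrm T}d)\ \ge\ \mu\|w\|\|d\|,
$$
so $\|w\|\le\|v\|/\mu$ as well (if $d=0$, then $w=0$). By (3.2), both $\|h_k\|$ and $\|d_k\|$ are therefore at most $(1+2/\mu)\|v\|$, and (3.3) yields (3.1). The last two claims follow from (3.1) and the Cauchy–Schwarz inequality. □

**Remark 1.** The substitution is suggested by the classical product form of the memoryless BFGS update (see [13] for that method). Indeed, $v=(I-yd^{\mathrm T}/\delta)h_k$, and $d_k=-(I-dy^{\mathrm T}/\delta)v$ when $t=1$.

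### 3.2. Properties of convergence

The next lemma is the standard distance estimate for hyperplane projection methods. It goes back to [2] and also appears in [4].

**Lemma 2.** *Let $x_*$ solve (1.1), and let $\kappa=\gamma(2-\gamma)\sigma^2>0$. Whenever $x_{k+1}$ is generated,*
$$
\|x_{k+1}-x_*\|^2\ \le\ \|x_k-x_*\|^2-\kappa\,\ell_k^4. \tag{3.4}
$$

*Proof.* Put $u=h(z_k)/\|h(z_k)\|$ and $p=u^{\mathrm T}(x_k-z_k)$, so that $x_{k+1}=P_H[x_k-\gamma pu]$. Multiplying (2.1), with $\alpha=\alpha_k$, by $\alpha_k/\|h(z_k)\|$ gives $p\ge\sigma\ell_k^2$. By (S2) and $h(x_*)=0$, we have $u^{\mathrm T}(z_k-x_*)\ge0$, that is, $u^{\mathrm T}(x_k-x_*)\ge p$. Thus
$$
\|x_{k+1}-x_*\|^2\le\|x_k-x_*-\gamma pu\|^2\le\|x_k-x_*\|^2-\gamma(2-\gamma)p^2,
$$
and (3.4) follows. □

We can now prove the theorem of Ma and Wang, together with termination of the line search.

**Theorem 1.** *Let $h$ be continuous, let $H$ be non-empty, closed and convex, and assume (S1) and (S2). For any input of Algorithm MPHL, every line search ends after finitely many trials. If the algorithm generates an infinite sequence $\{x_k\}$, then*
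$$
\lim_{k\to\infty}\|h_k\|=0 .
$$

*Proof.* Fix a solution $x_*$ and a level $\vartheta>0$. By Lemma 2, all generated iterates lie within distance $R=\|x_0-x_*\|$ of $x_*$. The mapping $h$ is uniformly continuous on the closed ball of radius $R+1$ about $x_*$. Hence there is $r\in(0,1]$, independent of $k$, such that $\sigma r\le c/4$ and
$$
\|h(z)-h_k\|\le\tfrac c2\,\vartheta\qquad\text{whenever }\|z-x_k\|\le r .
$$

Consider a line search with $\|h_k\|\ge\vartheta$ and a trial $z=x_k+\alpha d_k$ of length at most $r$. Then $\|h(z)-h_k\|\le\frac c2\|h_k\|$, so $0<\|h(z)\|\le2\|h_k\|$. By Lemma 1,
$$
-h(z)^{\mathrm T}d_k\ \ge\ \left(c-\tfrac c2\right)\|h_k\|\|d_k\|\ \ge\ \tfrac c4\|h(z)\|\|d_k\|\ \ge\ \sigma\alpha\|h(z)\|\|d_k\|^2. \tag{3.5}
$$
This is (2.1), so the search stops no later than its first trial of length at most $r$. Taking $\vartheta=\|h_k\|$ proves the first assertion.

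The first trial of length at most $r$ has length $\beta\|d_k\|\ge\beta c\vartheta$ if it is the initial trial, and length greater than $\rho r$ otherwise. Earlier trials are longer. Therefore
$$
\|h_k\|\ge\vartheta\quad\Longrightarrow\quad \ell_k\ge m:=\min\{\beta c\vartheta,\ \rho r\}>0 .
$$
By Lemma 2, the non-negative quantity $\|x_k-x_*\|^2$ starts at $R^2$, never increases, and drops by at least $\kappa m^4$ at each update with $\|h_k\|\ge\vartheta$. There are thus at most $R^2/(\kappa m^4)$ such updates. Since $\vartheta>0$ was arbitrary, $\|h_k\|\to0$ along every infinite run. □

Two further conclusions follow in the usual way.

**Corollary 1.** *Under the assumptions of Theorem 1:*

(i) *if $\epsilon>0$, the update (2.2) is performed only finitely many times;*

(ii) *every infinite sequence $\{x_k\}$ generated by Algorithm MPHL converges to a solution of (1.1).*

*Proof.* For (i), take $\vartheta=\epsilon$ in the count above. For (ii), the sequence is bounded and lies in $H$ for $k\ge1$, so it has a cluster point $\bar x\in H$. Theorem 1 and continuity give $h(\bar x)=0$. By Lemma 2 with $x_*=\bar x$, the distances $\|x_k-\bar x\|$ are non-increasing, and so they tend to zero. □

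**Remark 2.** Let $\epsilon>0$. As formulated in [4], the line search may accept a point $z_k\notin H$ with $h(z_k)=0$, which leaves (2.2) undefined. An infinite run never meets this case. To exclude it from all runs, let the line search reject such points. The proofs remain valid without change, because the trials in (3.5) have $h(z)\ne0$. With this safeguard, the algorithm always returns a point with residual norm at most $\epsilon$ after finitely many iterations.

## 4. Comparison with existing proofs

The shortest earlier route to Theorem 1 that we know, for $\hat t<1$, is the argument of [4] completed by the last step of [6, Theorem 4.1]. Some completion is needed. The final contradiction in [4] excludes only a positive lower bound on all the residual norms, and the convergence of $\{x_k\}$ asserted in the proof of [4, Lemma 2] does not follow from the decrease of distances alone. Table 1 lists the steps of that route.

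**Table 1.** Steps needed to prove $\lim\|h_k\|=0$.

| Step in the earlier route | Present proof |
|---|---|
| Descent estimate, bounds on two coefficients, and two-sided bound on $d_k$ | One substitution (Lemma 1), for all $\hat t>0$ |
| Distance estimate | Retained (Lemma 2) |
| Termination of the line search, by contradiction and a limit | Contained in (3.5) |
| Convergence of $\ell_k$ to zero | Replaced by the count |
| Boundedness of $\{h_k\}$ and $\{d_k\}$ | Not needed |
| Convergence of $\alpha_k$ to zero under a contradiction hypothesis | Not needed |
| Convergent subsequences of $\{x_k\}$ and $\{d_k\}$ | Replaced by one use of uniform continuity |
| Limits in the failed test and in the descent estimate | Replaced by (3.5) |
| Passage from the lower limit to the limit through a cluster point | Not needed |

The argument of Johnstone and Eckstein [9] is the closest in spirit, although it does not treat CG directions. It proves termination of the line search in a separate lemma. It also bounds the residuals and all trial points, and shows that the displacements tend to zero, before it uses uniform continuity. These preparations are unnecessary here, because (3.5) concerns only trials within distance $r\le1$ of an iterate and is unaffected by the size of $d_k$.

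## 5. Conclusions

For a continuous monotone system with a solution in a closed convex set, the convergence of Algorithm MPHL rests on three estimates: the direction bound (3.1), the distance decrease (3.4), and the acceptance of short trials (3.5). The second is due to Solodov and Svaiter, and the third adapts an idea used by Johnstone and Eckstein. What this paper adds is the direction bound for every $\hat t>0$ and the reduction of the remaining analysis to one count of iterations. The result is the full limit stated by Ma and Wang, under their assumptions, for a parameter range that includes the values used in their experiments.

## References

1. Y. Xiao, Q. Wang, Q. Hu, Non-smooth equations based method for $\ell_1$-norm problems with applications to compressed sensing, *Nonlinear Anal.*, **74** (2011), 3570–3577.
2. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: Nonsmooth, piecewise smooth, semismooth and smoothing methods*, Kluwer, 1999, 355–369.
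3. C. Wang, Y. Wang, C. Xu, A projection method for a system of nonlinear monotone equations with convex constraints, *Math. Meth. Oper. Res.*, **66** (2007), 33–46.
4. X. Ma, S. Wang, A hybrid approach to conjugate gradient algorithms for nonlinear systems of equations with applications in signal restoration, *AIMS Mathematics*, **9** (2024), 36167–36190. https://doi.org/10.3934/math.20241717
5. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, 2026, arXiv:2605.15570.
6. J. Jin, H. Wang, K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, 2024, arXiv:2403.14924.
7. Y. Ou, L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations, *Numer. Algor.*, **93** (2023), 1639–1660.
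8. M. L. N. Gonçalves, T. C. Menezes, A framework for convex-constrained monotone nonlinear equations and its special cases, preprint, Optimization Online, 2021.
9. P. R. Johnstone, J. Eckstein, Projective splitting with forward steps only requires continuity, 2018, arXiv:1809.07180.
10. M. Li, A modified Hestense-Stiefel conjugate gradient method close to the memoryless BFGS quasi-Newton method, *Optim. Methods Softw.*, **33** (2018), 336–353.
11. M. Li, A three term Polak-Ribière-Polyak conjugate gradient method close to the memoryless BFGS quasi-Newton method, *J. Ind. Manag. Optim.*, **16** (2020), 245–260.
12. J. H. Yin, J. B. Jian, X. Z. Jiang, M. X. Liu, L. Wang, A hybrid three-term conjugate gradient projection method for constrained nonlinear monotone equations with applications, *Numer. Algor.*, **88** (2021), 389–418.
13. D. F. Shanno, Conjugate gradient methods with inexact searches, *Math. Oper. Res.*, **3** (1978), 244–256.
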